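# The Price of Non-monotonicity in Fully Dynamic Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Banihashem et al. [2025] maintain a $(5.83+\epsilon)$-approximation for non-monotone submodular maximization over a dynamic matroid of rank $k$, using $\tilde O(k^4)$ queries per update. For monotone functions, ratio $4+\epsilon$ is now known with polylogarithmically many queries. We show that this guarantee cannot be extended to non-monotone functions: over $n$ updates, ratio $4.5$ requires $n^{\Omega(1)}$ amortized value queries, even for a known partition matroid.

The proof uses a reduction that turns a monotone lower bound $c\ge2$ into a non-monotone lower bound $c^2/(c-1)$. For bipartite matching, with polylogarithmically many queries on present edges, the reduction raises the known lower bound from $3.956$ to $5.217$, against a known upper bound of $5.317$. We also give a polylogarithmic-query algorithm for $p$-matchoids ($p$ fixed) with ratio $(1+\epsilon)(4p)^2/(4p-1)$. It may query deleted elements.

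## 1 Introduction

A $p$-matchoid on a ground set $\mathcal V$ is given by matroids $\mathcal M_1,\dots,\mathcal M_m$ on subsets $\mathcal V_1,\dots,\mathcal V_m$, with no element in more than $p$ of the subsets. A set is independent if its intersection with each $\mathcal V_i$ is independent in $\mathcal M_i$. Matroids have $p=1$ and matchings have $p=2$. In the *fully dynamic* problem, elements are inserted and deleted, and an algorithm must keep an independent set of present elements that approximately maximizes a nonnegative submodular function $f$.

Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh [2025] obtain ratio $2p+2\sqrt{p(p+1)}+1+\epsilon$ with $O(\epsilon^{-3}pk^4\log^2k)$ queries per update, and ratio $4p+\epsilon$ when $f$ is monotone. For monotone functions over a matroid, the same authors [2026] reduced the query complexity to polylogarithmic while keeping ratio $4+\epsilon$. We ask how much of the gap between the monotone and non-monotone ratios must remain once queries are this scarce.

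### 1.1 Our contribution and techniques

**Theorem 1.1 (Main Theorem).** *There is a constant $a>0$ such that, for infinitely many $n$, every randomized dynamic $4.5$-approximation algorithm for nonnegative submodular maximization under a partition matroid makes at least $n^a$ expected amortized value queries on some input with at most $n$ updates. This holds even if the matroid is known and deleted elements may be queried.*

The theorem rests on a transfer lemma (Lemma 5.1), which converts a hard distribution for monotone ratio $c\ge2$ into a lower bound of $c^2/(c-1)$. The lemma uses only disjoint copies of the constraint and unconstrained elements. It can therefore also be applied to the monotone matching bound of Hajiaghayi, Mittal, Monemizadeh, and Yang [2026].

**Corollary 1.2.** *No dynamic algorithm that makes polylogarithmically many amortized value queries, all on sets of present elements, has ratio $5.217$ for nonnegative submodular matching in simple bipartite graphs. Hence none has this ratio for $p$-matchoids with $p\ge2$.*

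The same function of $c$ appears on the algorithmic side, at $c=4p$.

**Proposition 1.3.** *For $0<\epsilon\le1$, there is a dynamic algorithm for nonnegative submodular maximization under a $p$-matchoid with ratio $(1+\epsilon)(4p)^2/(4p-1)$ and $O(p^2\epsilon^{-2}\log^4(n/\epsilon))$ expected amortized value and independence queries. It may query deleted elements.*

With polylogarithmically many queries, the ratios are now as follows.

| Constraint | Monotone, achievable | Non-monotone, impossible | Non-monotone, achievable |
|---|---|---|---|
| Matroid | $4+\epsilon$ | **4.5** (here) | $16/3+\epsilon$ (here) |
| Bipartite matching | $3.978$ | **5.217** (here; previously $3.956$) | $5.317$ |

In both rows the non-monotone problem is strictly harder than the monotone one. We do not determine either threshold exactly. Our hard instances have rank polynomial in $n$, so they do not exclude better ratios with a budget as large as $k^4$.

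#### 1.1.1 Overview of the proof

The transfer places layers of unconstrained elements before a monotone instance. A hidden small part of each layer discounts the value of everything inserted later. Later layers are much smaller and are replaced much more often, so the algorithm cannot afford to learn the hidden parts. Taking a $q$-fraction of the layers then costs it a factor $1-q$, while the optimum avoids the hidden parts and loses almost nothing.

Since $c=2$ gives only $4$, we need a monotone bound above $2$ for matroids. We prove one with $c=1/0.332$. The parts of the matroid stop receiving elements at random times, and the optimum uses special elements from parts that are about to stop. We modify the objective so that each query can recognize only a few kinds of special element.

#### 1.1.2 Comparison with prior lower bounds

**Static vs. dynamic hiding.** The idea of appending unconstrained elements that discount a monotone objective is due to Hajiaghayi et al. [2026]. They use one hidden bipartition and obtain the map $c\mapsto(2c-1)^2/(4(c-1))$, which adds $1/(4(c-1))$ to the ratio. Our hidden sets change with the updates, and our map adds $1+1/(c-1)$.

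**Streaming vs. dynamic.** Streaming lower bounds exploit limited memory. A dynamic algorithm remembers every answer, so we must prevent it from classifying elements in advance.

## 2 Related work

Chen and Peng [2022] showed that beating ratio $2$ under a cardinality constraint needs polynomially many queries. We use their device of updates that traverse a tree. Offline hardness for non-monotone functions over matroids was proved by Oveis Gharan and Vondrák [2011] and strengthened by Feldman and Kuhnle [2026]. Hajiaghayi [2026] studies the unconstrained dynamic problem. The earlier matching bounds in the table are from Hajiaghayi et al. [2026].

Our layers form an acyclic digraph whose directed cuts hold about a quarter of the weight, as in Alon et al. [2007]. The monotone instance combines the coverage idea of Feldman et al. [2020] with geometrically shrinking vertex sets, as in Kapralov [2013]. Its smoothing is in the spirit of Vondrák [2013].

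Proposition 1.3 sharpens the analysis of the subsampled swapping rule of Feldman, Karbasi, and Kazemi [2018], which builds on Chakrabarti and Kale [2015] and Chekuri et al. [2015]. We run that rule in geometric levels, as do Dütting et al. [2023].

## 3 Models and definitions

Write $\Delta(e|A)=f(A+e)-f(A)$. An input consists of a function, a constraint, and at most $n$ updates, all fixed by an oblivious adversary. The algorithm knows $n$. At time $t$ it outputs an independent set $S_t$ of present elements. It has ratio $R$ if $\mathbb E f(S_t)\ge OPT_t/R$ for every input and every $t$.

Algorithms are randomized decision trees, so computation is free. Amortized complexity is the expected number of queries divided by the number of updates. Queries may involve any elements inserted so far, except in Corollary 1.2.

**Definition 3.1.** A *marked input of length $N$* has a monotone submodular objective $g$ with $g(\emptyset)=0$, at most $N$ updates, and a time $t$ with $OPT_t\le2$. A finitely supported distribution of marked inputs is *$(\gamma,\eta,Q_0)$-hard* if, for every algorithm making at most $Q_0N$ value queries in total,
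$$\Pr[\,OPT_t\ge1\text{ and }g(S_t)\le\gamma\,]\ge1-\eta.$$

## 4 Hard instances and the algorithm

### 4.1 From monotone to non-monotone instances

Fix a $(\gamma,\eta,Q_0)$-hard distribution of length $N$, with $\gamma\le1/2$. Let $h=\lceil\eta^{-2}\rceil$ and $H=2^h$. Define a distribution $\pi$ on pairs $i<i'$ in $[H]$ as follows. Choose a length uniformly from $2,4,\dots,2^h$, then a uniform dyadic interval of that length. Choose $i$ uniformly from its left half and $i'$ independently from its right half.

Take an $N$-ary tree of depth $H$.

- A node $v$ of depth $i-1<H$ has a block $Z_v$ of $N^{H-i+2}$ unconstrained elements, in *layer* $i$.
- Each child $j$ of $v$ has an independent uniform subset $K_j\subseteq Z_v$ of size $\lceil\eta|Z_v|\rceil$.
- Each leaf $\ell$ has an independent marked input on new elements, with objective $g_\ell$.

Put $y_v(S)=|S\cap Z_v|/|Z_v|$ and $\kappa_j(S)=|S\cap K_j|/|K_j|$. Writing $v[i]$ for the ancestor of $v$ at depth $i$, define
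$$f=\gamma\sum_{i<i'}\pi_{ii'}\sum_{v\text{ of depth }i'-1}(1-\kappa_{v[i]})\,y_v\;+\;(1-2\gamma)\sum_\ell\frac1H\sum_{i=1}^H(1-\kappa_{\ell[i]})\,g_\ell .$$
Each term is $(1-\kappa)g$, where $\kappa\in[0,1]$ is linear and $g$ is monotone submodular on other elements. Its marginals are nonincreasing, so $f$ is nonnegative and submodular.

The updates traverse the tree depth first. Block $Z_v$ is inserted on entering $v$ and deleted on leaving it. At a leaf we play its input and then delete what remains of it. There are at most $n=2(H+1)N^{H+1}$ updates.

### 4.2 A monotone instance over a partition matroid

Choose integers $1/\delta,\ M,\ T,\ 1/\alpha,\ D,\ 1/\zeta$ in this order, each sufficiently large given the earlier ones. Let $B\to\infty$, and set
$$J=2^{\lfloor\sqrt B\rfloor},\qquad U=B^{D-1},\qquad r=U^{10},\qquad \Lambda=UT/\zeta .$$
The notation $O(\delta)$ hides an absolute constant. All other asymptotics may depend on the six constants.

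**Labels.** The grid $[B]^D$ has $DU$ axis-parallel *lines*. Take a $J$-ary tree of depth $T$. Each non-root node $j$ has a table $\xi^j:[D]\times[B]\to\mathbb Z_M\cup\{\bot\}$. Entries are independent: each equals $\bot$ with probability $1-\alpha$, and is otherwise uniform in $\mathbb Z_M$. Since $\log J=O(\sqrt B)$, Hoeffding's inequality and a union bound let us fix public tables with the following property.

> $(\star)$ For every $a\in[D]$ and any $T+1$ distinct non-root nodes, the joint distribution of their entries $\xi^j(a,i)$, for uniform $i\in[B]$, is within $o(1)$ of the product distribution.

The *label* of a grid point $z$ at $j$ is $\sum_a\xi^j(a,z_a)$, counting $\bot$ as $0$. The label of a line in direction $a$ is the same sum with term $a$ omitted. For $z$ on such a line $u$, node $j$ *marks* $(z,u)$ if $\xi^j(a,z_a)\ne\bot$. If $j$ does not mark $(z,u)$, then $z$ and $u$ have the same label at $j$.

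**A continuous objective.** A vector $\mathbf x\ge0$ has coordinates $x_{v,u}$ for inner nodes $v$ and $s_{j,u}$ for non-root nodes $j$, where $u$ ranges over lines. Define the *intensities*
$$X_v(z)=\frac MD\sum_{u\ni z}x_{v,u},\qquad Y_j(z)=\frac M{\alpha D}\sum_{u\ni z:\ j\text{ marks }(z,u)}s_{j,u}.$$

Give each non-root node an independent coin $\omega_j\in\{0,1\}$ of mean $\delta$. For a *birth time* $b\in[T]$, let $w_b=(1-1/M)^{-b}$. An inner node $v$ of depth $t-1$ is *open* for $(b,\omega)$ if $b\le t$ and $\omega_{v[i]}=0$ for all $b\le i<t$.

Fix a smooth, convex, nonincreasing function $\chi\ge0$ with bounded derivatives and $\chi(s)=1-s$ on $[0,1-\delta]$. Set
$$P(z,b,\omega)=\prod_{v\text{ open}}\Big(e^{-\delta X_v(z)}\prod_{j\text{ child of }v,\ \omega_j=1}\chi(Y_j(z))\Big),\qquad F(\mathbf x)=\frac1B\sum_{z,b}w_b\,\mathbb E_\omega[1-P].$$
Each factor of $P$ is a nonnegative, nonincreasing, convex function of a nonnegative linear form. So $F$ has nonnegative first partial derivatives and nonpositive second partial derivatives. A coordinate affects only the $B$ points of one line, so all partial derivatives of orders $1$ to $4$ are $O(1)$.

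**Elements.** Let $v$ be an inner node of depth $t-1$, and let $u$ be a line with nonzero labels at $v[1],\dots,v[t-1]$. Create $4rJ^{T-t+1}$ elements for $(v,u)$. Each has an independent hidden *type*. For every child $j$ of $v$, the type is $j$ with probability $\beta_t=\frac12J^{-(T-t+1)}$. Otherwise the element is *plain*, which has probability at least $1/2$.

The partition matroid allows $r$ elements per line. The updates traverse the tree depth first, inserting the elements of $v$ on entry and deleting them on exit. There are at most $N=8TDUrJ^T$ updates. The marked time is the visit to a uniformly random leaf.

**Hiding the types.** For a set $S$, let $I(S)$ be the set of pairs $(j,u)$ such that $S$ has an element of type $j$ on line $u$. Define $\mathbf x(S)$ as follows:

- each plain element of $(v,u)$ adds $1/r$ to $x_{v,u}$;
- for each $(j,u)\in I(S)$, one element adds $1/r$ to $x_{v,u}$, where $v$ is the parent of $j$;
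- every further element of that pair adds $1/r$ to $s_{j,u}$.

Thus $\|\mathbf x(S)\|_1=|S|/r$.

For $i=(j,u)$, put $\nabla_i=\partial/\partial s_{j,u}-\partial/\partial x_{v,u}$. Call $i$ *active* at $\mathbf x$ if $|\nabla_iF(\mathbf x)|\ge\zeta$. Fix a smooth function $\psi$ with bounded derivatives such that $\psi=0$ on $[-\zeta,\zeta]$, $0\le\psi'\le1$, and $|\psi(s)-s|\le2\zeta$. With $\theta_i=\psi'(\nabla_iF)$, define
$$G_I=F+\frac1r\sum_{i\in I}\psi(\nabla_iF)+\frac1{r^2}\sum_{\{i,i'\}\subseteq I}\theta_i\theta_{i'}\nabla_i\nabla_{i'}F,$$
$$g_0(S)=G_{I(S)}(\mathbf x)+5\zeta\|\mathbf x\|_1-3\zeta\sum_{j,u}s_{j,u}-\frac{\|\mathbf x\|_1^2}{\sqrt r},\qquad\text{where }\mathbf x=\mathbf x(S).$$
Let $V_0=(1-C_0\delta)UT$, for a large absolute constant $C_0$. The objective is $g(S)=\min\{1,g_0(S)/V_0\}$ if $|S|\le\Lambda r$, and $g(S)=1$ otherwise.

### 4.3 The algorithm

Discard loops. Let $q=1/(4p)$ and $L=\lceil\log_2n\rceil+1$. For each $V=2^i$ with $i\in\mathbb Z$, a separate run with its own update clock handles the elements satisfying $\epsilon V/n\le\Delta(e|\emptyset)\le2V$.

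A run stores a *state* for each level $0,\dots,L$, all initially empty. A state consists of the accepted set $A$, an independent set $S\subseteq A$, weights $w$, and a set of *settled* elements. Put $\tau_0=\infty$ and $\tau_\ell=\epsilon V/(2^\ell L)$ for $\ell\ge1$.

After update $t$, consider in decreasing order the levels $\ell<L$ such that $2^\ell$ divides $t$. Level $\ell$ copies the state of level $\ell+1$ and scans the present unsettled elements $e$:

1. If $w(A)\ge V/\epsilon$, abort the scan.
2. Set $w(e)=\Delta(e|A)$. Each matroid in which $S+e$ has a circuit *chooses* a lightest element of that circuit other than $e$. Let $C(e)$ be the set of chosen elements.
3. If $w(e)\le2w(C(e))$, settle $e$.
4. Otherwise, with probability $1-\min\{1,\tau_\ell/w(e)\}$, *postpone* $e$, leaving it unsettled.
5. Otherwise settle $e$. With probability $q$, add $e$ to $A$ and replace $S$ by $(S\setminus C(e))+e$. With the remaining probability, $e$ *fails*.

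The output is the present part of the level-$0$ set $S$, taken from the run in which this part has the largest weight.

## 5 Analysis

The lemmas below and Proposition 1.3 are proved in Appendix A.

**Step 1: Transfer.**

**Lemma 5.1.** *Let $c\ge2$ and $R<c^2/(c-1)$. There are $\eta>0$ and $C$ such that the following holds for all large $N$. Given a $(1/c,\eta,Q_0)$-hard distribution of length $N$ with $Q_0\le\sqrt N$, every algorithm of ratio $R$ makes at least $Q_0/C$ amortized value queries on some input of Section 4.1. These inputs have at most $N^C$ updates. The statement also holds when queries in both problems are restricted to present elements.*

**Step 2: The monotone objective is valid.**

**Lemma 5.2.** *If $\|\mathbf x\|_1\le\Lambda+1$, then $O(U^2)$ pairs are active at $\mathbf x$.*

**Lemma 5.3.** *The function $g$ is monotone and submodular. Every independent set $S$ satisfies $|g_0(S)-F(\mathbf x(S))|\le\delta U$.*

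**Step 3: The gap.** Fix a leaf with path $j_1,\dots,j_T$. Call an element *special* if its type lies on this path.

**Lemma 5.4.** *At the leaf, $OPT=1$ with probability $1-o(1)$. Every independent set of present, non-special elements has $g$-value at most $0.332$.*

**Step 4: Special elements cannot be found.**

**Lemma 5.5.** *An algorithm making at most $N\sqrt J$ value queries outputs a special element at the marked leaf with probability $o(1)$.*

*Proof of Theorem 1.1.* By Lemmas 5.3–5.5, the distribution of Section 4.2 is $(0.332,o(1),\sqrt J)$-hard. For large $B$ we have $N^{1/(3T)}\le\sqrt J\le\sqrt N$. Apply Lemma 5.1 with $c=1/0.332$, for which $c^2/(c-1)>4.509$. A direct sum of partition matroids and unconstrained elements is a partition matroid, and here it is not random. ∎

*Proof of Corollary 1.2.* We use Theorem 1.7 of Hajiaghayi et al. [2026]. It states that, on simple bipartite graphs with $\nu$ vertices, every randomized dynamic algorithm of ratio $3.869$ for monotone objectives makes, on some input, more expected amortized value queries than any fixed power of $\log\nu$. Queries there are on present edges.

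Fix $2\le c<3.869$ with $c^2/(c-1)>5.217$, and take $\eta$ from Lemma 5.1. Unconstrained elements can be realized as isolated edges. It therefore suffices to show that, for each $b$, there are $(1/c,\eta,\log^bN)$-hard distributions for infinitely many $N$.

Suppose not. Then for all large $N$, every finitely supported distribution of marked inputs with $1\le OPT_t\le2$ admits an algorithm that makes at most $N\log^bN$ queries and has $g(S_t)>1/c$ with probability at least $\eta$. Number the vertices in order of appearance. The deterministic algorithms with this budget then form a product of finite sets, and the outcome on any one input depends on finitely many coordinates. By compactness and the minimax theorem, a single randomized algorithm has success probability at least $\eta$ on every such input. Bounded $N$ is handled by brute force.

Taking the best of constantly many copies raises the success probability to $1-\epsilon$. We remove the knowledge of $N$ by doubling. We also restart from the present edges every $\nu^2$ updates, so that $\log N=O(\log\nu)$.

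Finally, for each $V=(1+\epsilon)^i$, run this algorithm on $g/V$ and the edges with $\epsilon V/\nu\le g(\{e\})\le2V$, and output the best solution. Each edge joins $O(\log\nu)$ runs. The run with $(1+\epsilon)V\le OPT_t<(1+\epsilon)^2V$ has optimum in $[V,2V]$. We obtain ratio $(1+O(\epsilon))c<3.869$ with polylogarithmically many queries, a contradiction. ∎

## A Omitted proofs

### A.1 Proof of Lemma 5.1

Let $\gamma=1/c$ and $C=2(H+1)/\eta$. Suppose the algorithm has amortized complexity $Q<Q_0/C$. Choose a uniform leaf $\ell$, and let $S$ be the output at its marked time. Only the terms of $f$ on the path to $\ell$ can be nonzero at that time, so $f(S)\le2$.

**The optimum.** Take an optimum for $g_\ell$, together with all elements of the path's blocks that lie outside the sets $K_{\ell[i]}$. This gives $\mathbb E[OPT]\ge1-\gamma-O(\eta)$.

**The leaf.** The expected number of queries made during leaf $\ell$ is at most $nQ/N^H\le\eta Q_0N$. With the rest of the input simulated, each query to $f$ needs one query to $g_\ell$. Markov's inequality and Definition 3.1 give $\Pr[g_\ell(S)>\gamma]\le2\eta$.

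**The hidden sets.** Let $j=\ell[i]$ have parent $v$. The expected number of queries made while traversing the subtree of $j$ is at most $nQ/N^i=O(|Z_v|/\sqrt N)$. So with probability $1-o(1)$ it is at most $b=\eta^3|Z_v|/\ln(n+1)$.

Fix all randomness except $K_j$. Answers given before $j$ is entered do not depend on $K_j$. A later answer depends on $K_j$ only through the size of its intersection with the query. Hence at most $(n+1)^b=e^{\eta^3|Z_v|}$ outputs $S$ can arise from at most $b$ such queries.

For each fixed $S$, Hoeffding's inequality for sampling without replacement gives
$$\Pr\big[|\kappa_j(S)-y_v(S)|>\eta\big]\le2e^{-2\eta^3|Z_v|}.$$
Write $y_i=y_{\ell[i-1]}(S)$. By a union bound, with probability $1-o(1)$ we have $|\kappa_{\ell[i]}(S)-y_i|\le\eta$ for all $i$.

**The value.** Let $\bar y$ be the mean of $y_1,\dots,y_H$. Let $\mu-d$ and $\mu+d$ be the means over the left and right halves of the random interval defining $\pi$. The means along a random chain of dyadic intervals form a martingale in $[0,1]$, so $\mathbb E d^2\le1/(4h)$. Also $\mathbb E\mu=\bar y$. Therefore
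$$\sum_{i<i'}\pi_{ii'}(1-y_i)y_{i'}=\mathbb E\big[\mu(1-\mu)+d+d^2\big]\le\bar y(1-\bar y)+\eta.$$
Outside an event of probability at most $3\eta$, the AM–GM inequality now gives
$$f(S)\le\gamma(1-\bar y)(\bar y+1-2\gamma)+O(\eta)\le\gamma(1-\gamma)^2+O(\eta).$$
As $\eta\to0$, the resulting lower bound on the ratio tends to $1/(\gamma(1-\gamma))=c^2/(c-1)$. For small $\eta$ it exceeds $R$, a contradiction. ∎

### A.2 Proof of Lemma 5.2

Fix a line $u$ and a depth $t$. Consider the inner product that averages over $z\in u$ and $\omega$, and sums over $b$ with weights $w_b$. For $j$ of depth $t$ with parent $v$, let
$$\Phi_j=\mathbb 1[v\text{ open}]\,\big(\omega_j\mathbb 1[j\text{ marks }(z,u)]/\alpha-\delta\big).$$
Since $\chi(0)=1$ and $\chi'(0)=-1$, differentiation gives
$$\nabla_{(j,u)}F=\frac MD\langle\Phi_j,P\rangle+O\Big(\sum_{u'}s_{j,u'}\Big).$$
The error term exceeds $\zeta/2$ for only $O(\Lambda)$ nodes $j$.

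We have $\|\Phi_j\|,\|P\|=O(1)$. For distinct $j,j'$ of depth $t$, the coins $\omega_j,\omega_{j'}$ are independent of the openness of both parents. So $(\star)$ gives $\langle\Phi_j,\Phi_{j'}\rangle=o(1)$.

Suppose $d$ nodes have $|\langle\Phi_j,P\rangle|\ge\zeta D/(2M)$. Summing with signs and applying Cauchy–Schwarz gives $d=O\big(\sqrt{d+o(1)d^2}\big)$, so $d=O(1)$. There are $DUT$ choices of $(u,t)$, and $\Lambda=O(U)$. ∎

### A.3 Proof of Lemma 5.3

Work in the region $\|\mathbf x\|_1\le\Lambda+1$. Terms of $G_I$ that involve an inactive pair vanish locally. By Lemma 5.2, $G_I-F$ and its first and second partial derivatives are therefore $O(U^4/r)$. Independent sets have $\|\mathbf x\|_1\le DU$, so the approximation claim holds for small $\zeta$.

Let $F_x,F_s\ge0$ denote the derivatives in $x_{v,u}$ and $s_{j,u}$. Up to $o(1)$, $r$ times the marginal value of an element under $g_0$ is:

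- $F_x+5\zeta$ for a plain element;
- $F_x+\psi(F_s-F_x)+5\zeta\ge F_s+3\zeta$ for the first element of $(j,u)$;
- $F_s+2\zeta$ for a further element of $(j,u)$.

So all marginals are at least $\zeta/r$. Moreover, the second difference of $g_0$ in two elements $e,e'$ is negative when both belong to the same pair outside $I(S)$.

In every other case, $e$ raises a coordinate $a$ by $1/r$ and possibly adds a pair $i$, whether or not $e'$ is present. Likewise $e'$ raises a coordinate $a'$ and possibly adds a pair $i'\ne i$. Set $\theta_i=0$ if $e$ adds no pair, and similarly for $\theta_{i'}$.

The difference $G_{I+i}-G_I$ equals $\psi(\nabla_iF)/r$ plus a function whose first derivatives are $O(U^2/r^2)$. The only term involving both $i$ and $i'$ is $\theta_i\theta_{i'}\nabla_i\nabla_{i'}F/r^2$. By Taylor's theorem, the second difference of $G$ is
$$r^{-2}(\partial_a+\theta_i\nabla_i)(\partial_{a'}+\theta_{i'}\nabla_{i'})F+O(U^4/r^3),$$
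with the coefficients $\theta$ evaluated at $\mathbf x(S)$.

Each operator in parentheses is a convex combination of partial derivatives, so the main term is nonpositive. The term $-\|\mathbf x\|_1^2/\sqrt r$ contributes $-2r^{-5/2}$, which dominates the error because $\sqrt r=U^5$.

Thus $g_0$ is monotone and submodular on sets of size at most $\Lambda r+2$, and $g_0(S)\ge\zeta|S|/r$ on these sets. This is at least $V_0$ once $|S|\ge\Lambda r$. So the truncated function $g$ is monotone and submodular on all sets. ∎

### A.4 Proof of Lemma 5.4

For a grid point or line, let $\tau$ be the first $t$ at which its label at $j_t$ is zero, with $\tau=T$ if there is none. By $(\star)$ and the choice of $D$, the $T$ labels of a uniform point or line are as close as we wish to independent and uniform. So $\Pr[\tau\ge t]$ is as close as we wish to $(1-1/M)^{t-1}$, and
$$M\,\mathbb E[w_\tau]=(1+O(\delta))T.\tag{1}$$

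**The optimum.** On each line whose first zero label is at $j_t$, take $r$ elements of type $j_t$. The expected supply is $2r$, so all these elements exist with probability $1-o(1)$. They form an independent set.

Let $t\le\tau(z)$. Consider a direction $a$ such that $\xi^{j_t}(a,z_a)$ equals the label of $z$ at $j_t$, and $\xi^{j_i}(a,z_a)=\bot$ for all $i<t$. The line through $z$ in this direction has its first zero label at $j_t$, and it contributes to $Y_{j_t}(z)$.

Apply the law of large numbers to each of the $M$ possible labels and each $t$. For all but an arbitrarily small fraction of points $z$, there are at least $(1-\delta/2)\alpha D/M$ such directions for every $t\le\tau(z)$. For these points $\chi(Y_{j_t}(z))\le\delta$.

Hence $P(z,b,\omega)\le\delta$ whenever $\omega_{j_t}=1$ for some $t\in[b,\tau(z)]$: take the first such $t$. For $b\le T-\delta^{-2}$, this event has probability at least $(1-O(\delta))/w_b$ over $z$ and $\omega$. Thus $F\ge(1-O(\delta))UT$. Lemma 5.3 and the choice of $C_0$ give $g=1$.

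**Sets without special elements.** Here $s_{j_t,u}=0$ for all $t$ and $u$, and the coordinates of each line sum to at most $1$.

Remove from all intensities the contribution of $u$ to $z$ whenever a path node marks $(z,u)$. By $(\star)$, this removes at most a $T\alpha+o(1)$ fraction of each coordinate's total contribution. For small $\alpha$, it changes $F$ by at most $\delta U$.

Let $y_t(z)$ be what remains of $X_v(z)+\sum_jY_j(z)$, where $v$ is the path node of depth $t-1$ and $j$ ranges over its children. Every remaining contribution has $\tau(z)=\tau(u)$. Therefore $y_t(z)=0$ for $t>\tau(z)$, and (1) gives
$$\frac1B\sum_zw_{\tau(z)}\sum_ty_t(z)\le(1+o(1))\frac MD\sum_uw_{\tau(u)}\le(1+O(\delta))UT.\tag{2}$$

Fix $z$, and put $\delta'=-\ln(1-\delta)$. Averaging over an off-path coin turns its factor in $P$ into at least $1-\delta\min\{Y_j,1\}\ge e^{-\delta'Y_j}$. For birth time $b$, the path is open at the levels $b\le t<b+\lceil E/\delta'\rceil$, where $E$ is exponential with mean $1$. So $\mathbb E[1-P]\le\mathbb E[1-e^{-Z}]$, where $Z$ is $\delta'$ times the sum of $y_t$ over those levels. Only birth times $b\le\tau$ contribute.

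Let $\rho=0.424$, $\mu=\rho^2w_\tau$, and $\lambda_b=\max\{1,\sqrt{w_b/\mu}\}\le1/\rho$. We use the tangent bound
$$1-e^{-Z}\le1-(1+Z_0)e^{-Z_0}+e^{-Z_0}Z,\qquad Z_0=(\lambda_b-1)\,\delta'\lceil E/\delta'\rceil .$$
The part not involving $Z$ has expectation $(1-1/\lambda_b)^2+O(\delta)$. After summing over $b$ with weights $w_b\le\mu\lambda_b^2$, the coefficient of $y_t$ is at most
$$\sum_{b\le t}w_b\,\delta'\,\frac{e^{-\lambda_b\delta'(t-b)}}{\lambda_b}\le\mu\sum_{b\le t}\delta'\lambda_be^{-\lambda_b\delta'(t-b)}\le(1+O(\delta))\mu.$$
The last step holds for large $M$, because $|\lambda_b-\lambda_t|=O((t-b)/M)$ and the tail of the sum is geometric.

The parts not involving $Z$ form a Riemann sum, which is at most
$$Mw_\tau\Big(\int_0^\infty(e^{-s/2}-\rho)_+^2\,ds+O(\delta)\Big)=Mw_\tau\Big(1-4\rho+3\rho^2+2\rho^2\ln\tfrac1\rho+O(\delta)\Big).$$
Summing over $z$ and using (1) and (2), we obtain
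$$F\le\Big((1-2\rho)^2+2\rho^2\ln\tfrac1\rho+O(\delta)\Big)UT\le(0.3317+O(\delta))\,UT.$$
For small $\delta$, Lemma 5.3 gives $g\le0.332$. ∎

### A.5 Proof of Lemma 5.5

We simulate the oracle using questions of two forms: "does $e$ have type $j$?" and "do $e$ and $e'$ both have type $j$?" A positive answer *exposes* $j$, meaning that all elements of type $j$ are revealed.

A query $S$ with $|S|>\Lambda r$ has answer $1$. Otherwise, compute $\hat{\mathbf x}$ as if all unrevealed elements of $S$ were plain. Ask whether any of them has an unexposed type whose pair is active at $\hat{\mathbf x}$, and whether any two of them share an unexposed type. After a positive answer, start again; this happens at most $|S|$ times.

When all answers are negative, $\mathbf x(S)=\hat{\mathbf x}$ and the unknown pairs of $I(S)$ contribute nothing to $G$. So $g(S)$ is determined. At every leaf, we also ask whether each output element is special.

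Changing an unrevealed element to plain preserves all previous answers, and plain has prior probability at least $1/2$. So, given any history, a question about an unexposed node of depth $t$ is answered positively with probability at most $2\beta_t$ in the first form and $4\beta_t^2$ in the second.

By Lemma 5.2, each query or leaf causes $\mathrm{poly}(U)$ questions of the first form and $J\cdot\mathrm{poly}(U)$ of the second. Since $J\beta_t\le1$, the expected number of exposed nodes of depth $t$ over the whole input is at most
$$N\sqrt J\cdot\mathrm{poly}(U)\,\beta_t=\mathrm{poly}(U)\,J^{t-1/2}=o(J^t).$$
The marked leaf is uniform and independent of the simulation. With probability $1-o(1)$, no node on its path is ever exposed, and in that case its output contains no special element. ∎

### A.6 Proof of Proposition 1.3

**Query complexity.** We always have $w(A)\le V/\epsilon+2V$. An element that reaches Step 4 with $w(e)>\tau_\ell$ adds expected weight $q\tau_\ell$ to $A$. So a scan of level $\ell$ postpones $O(2^\ell pL/\epsilon^2)$ elements in expectation.

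Unless it aborts at once, level $\ell$ scans only the elements postponed by level $\ell+1$ and at most $2^{\ell+1}$ newer ones. Each costs $O(p\log n)$ queries, using binary search for the chosen elements. Level $\ell$ runs once every $2^\ell$ updates, and each element joins $O(\log(n/\epsilon))$ runs. The stated bound follows.

**Deleted elements.** Fix a time with $OPT>0$, and consider the run with $V\le OPT<2V$. Removing light elements from an optimum leaves a fixed independent set $O$ of this run's elements with $f(O)\ge OPT-\epsilon V$.

The current states come from one sequence of scans with independent coins. Fewer than $2^\ell$ elements have been deleted since level $\ell$ last ran, and these elements do not depend on the coins. So the absent elements of $A$ have expected weight at most $q\epsilon V$. By submodularity,
$$\mathbb E f(S_t)\ge f(\emptyset)+\mathbb E\,w(S)-q\epsilon V.\tag{3}$$

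Let $X=A\setminus S$ and $\sigma(e)=w(e)-2w(C(e))$. Then $0\le\sigma(A)=w(S)-w(X)$. Together with (3), this gives $\mathbb E\,w(A)=O(V)$. So the probability that one of these scans aborted is $O(\epsilon)$.

Let $O'$ be the settled part of $O$, which is all of $O$ unless a scan aborted. By subadditivity, $\mathbb E f(O\cup A)\le\mathbb E f(O'\cup A)+O(\epsilon V)$.

**An exchange inequality.** Add free singleton matroids so that each element lies in exactly $p$ matroids. We claim that
$$\sum_{o\in O'\setminus A}w(C(o))+p\,w(O\cap A)\le p\,w(S)+(p-1)\,w(X).\tag{4}$$

Fix $\mathcal M_i$. Let $W_i$ consist of the elements of $A\cap\mathcal V_i$ that were not evicted as the choice of $\mathcal M_i$. An element evicted as its choice is spanned by the rest of its circuit. Each element of that rest is at least as heavy, and either lies in $W_i$ or is evicted later. By backward induction on eviction time, for every $\theta>0$ the elements of $W_i$ of weight at least $\theta$ span all elements of $A\cap\mathcal V_i$ of weight at least $\theta$.

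For $o\in O'\cap\mathcal V_i$, let $c_i(o)=w(o)$ if $o\in A$. Otherwise let $c_i(o)$ be the weight of the element that $\mathcal M_i$ chose when $o$ was settled, or $0$ if it chose none. The set $\{o:c_i(o)\ge\theta\}$ is independent and lies in the span just described. Integrating over $\theta$ gives $\sum_oc_i(o)\le w(W_i)$. Summing over $i$ proves (4), because each evicted element lies in at most $p-1$ of the sets $W_i$.

**The ratio.** Let $O_{\rm fail}$ be the set of failed elements of $O$. Submodularity, (4), and $w(X)=w(S)-\sigma(A)$ give
$$\begin{aligned}f(O'\cup A)-f(\emptyset)&\le w(A)+2\sum_{o\in O'\setminus A}w(C(o))+\sigma(O_{\rm fail})\\&\le4p\,w(S)-(2p-1)\sigma(A)-2p\,w(O\cap A)+\sigma(O_{\rm fail})\\&\le4p\,w(S)-(4p-1)\,\sigma(O\cap A)+\sigma(O_{\rm fail}).\end{aligned}$$
The coin in Step 5 is tossed after $\sigma(e)$ is determined, and $(1-q)/q=4p-1$. So the last two terms cancel in expectation.

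Each element is in $A$ with probability at most $q$. By Lemma 2.2 of Buchbinder et al. [2014], any such random set satisfies $\mathbb E f(O\cup A)\ge(1-q)f(O)$. Combining this with (3),
$$4p\,\mathbb E f(S_t)\ge\Big(1-\frac1{4p}-O(\epsilon)\Big)OPT.$$
Rescaling $\epsilon$ by a constant completes the proof. ∎
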